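\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EZ}{\mathsf{E}}
\newcommand{\CovZ}{\mathsf{Cov}}
\newcommand{\VarZ}{\mathsf{Var}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Dmin}{\underline{\Delta}}
\newcommand{\Smin}{\underline{S}}
\newcommand{\smax}{\overline{\sigma}}
\newcommand{\HV}{\overline{H}_V}
\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{Time-Uniform and Rate-Optimal Error Bounds for Gaussian Filtering of Instantaneous Frequencies}
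\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We analyse the Gaussian filter with which Zhao, S\"arkk\"a, Sj\"olund, and Sch\"on estimate the instantaneous frequency of a chirp signal. Their mean-square error bound assumes bounded filter covariances, and it grows exponentially with the number of measurements. We prove an explicit bound that is uniform in time and needs no hypothesis on the covariances, the gains, or the initial error. It holds for exact Gaussian integration and for standard sigma-point rules. We also show that the covariance assumption is false in the original setting. For slowly modulated chirps at a fixed noise level, we prove that a suitably tuned and initialised filter attains the minimax mean-square rate for an exponentially long time.
\end{abstract}

\begin{IEEEkeywords}
chirp signal, instantaneous frequency, frequency tracking, Gaussian filter, sigma points, stability, minimax rate
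\end{IEEEkeywords}

\section{Introduction}

Many problems in radar, communications, and acoustics require following the frequency of an oscillation from noisy samples. We study measurements of the form
\begin{equation}
Y_k=\alpha(t_k)\sin\phi(t_k)+\xi_k,\qquad \phi(t)=\phi_0+2\pi\int_0^t f(t')\dd t',
\label{equ:chirp}
\end{equation}
where $\alpha$ is the amplitude, $f$ is the \emph{instantaneous frequency} (IF), and the $\xi_k\sim\mathrm N(0,\Xi)$ are independent. Zhao et al.~\cite{Zhao} model the chirp as a damped stochastic oscillator with frequency $g(V(t))$, where $V$ is a Gaussian process and $g$ is a bijection. They estimate $V(t_k)$ by a component $H_Vm_k$ of the mean of a Gaussian filter. With $f_k\coloneqq f(t_k)$, their main result~\cite[Theorem~5]{Zhao} bounds
\begin{equation}
\E\bigl[|g^{-1}(f_k)-H_Vm_k|^2\bigr]
\label{equ:mse}
\end{equation}
when the filter is fed with a given chirp rather than a draw from its own model.

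That result has three limitations. First, it assumes that the filter covariances are almost surely bounded by a constant, an assumption that its authors regard as strong and difficult to relax. Second, the bound contains the factor $(2c_K)^k$, where $c_K$ bounds the squared norm of $I-K_kH$, with $K_k$ the gain and $H$ the measurement matrix. Since $I-K_kH$ fixes the kernel of $H$, we always have $c_K\ge1$. The bound therefore grows at least like $2^k$, and the condition $c_K<1/2$ of its time-uniform version~\cite[Corollary~6]{Zhao} cannot be met. Third, the bound does not become small when the model fits the chirp well, a point that~\cite{Zhao} leaves for future work. This paper addresses all three.

\subsection{Contributions}

Our results are as follows.
\begin{itemize}
\item We bound~\eqref{equ:mse} uniformly in time, under conditions that can be checked before the filter is run (Theorem~\ref{thm:main}). For exact integration, they hold for both bijections proposed in~\cite{Zhao}, every half-integer Mat\'ern prior, any number of harmonics, all positive parameter values, and any initial mean.
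\item We deduce time-uniform bounds on every moment of the frequency error $f_k-g(H_Vm_k)$, and on the time-averaged error of the smoother (Corollary~\ref{cor:main}).
\item We show that the covariance assumption of~\cite{Zhao} fails at the second step (Proposition~\ref{prop:unbounded}). We also show that an exponentially growing bound holds without it, for every $g$ (Proposition~\ref{prop:anyg}).
\item For chirps with $|\alpha'|,|f'|\le\epsilon$ and $|f''|\le\epsilon^2$, we show that a tuned filter started near the truth has mean squared error $O(\epsilon^{12/7})$ for $\exp(c\,\epsilon^{-4/7})$ steps, apart from an initial transient (Theorem~\ref{thm:rate}). No causal estimator has a better rate (Proposition~\ref{prop:lower}).
\end{itemize}
The main new step is Lemma~\ref{lem:residual}. It states that the rotation of the oscillator can move the predicted measurement only by a bounded number of predictive standard deviations, however large the mean and covariance of the oscillator are. This gives a contractive scalar recursion for the normalised innovations.

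\subsection{Related work}

Most guarantees for non-linear Kalman filters are local. Picard~\cite{Picard} and Reif et al.~\cite{Reif} treat the extended Kalman filter (EKF) under small noise, and Song and Grizzle~\cite{Song} derive covariance bounds from observability. La Scala et al.~\cite{LaScala} give sufficient conditions for bounded EKF errors and use them to design a frequency tracker.

Global results are available for restricted models. Del Moral et al.~\cite{DelMoral} consider contractive, fully observed systems. Karvonen et al.~\cite{Karvonen} cover assumed density and sigma-point filters, but require a Lipschitz drift, bounded covariances, and a uniformly contractive error equation. The chirp model is partially observed and is not globally Lipschitz. Damping alone is not a reason to expect stability either, since Kelly et al.~\cite{Kelly} construct a dissipative model on which an ensemble filter diverges. Tong et al.~\cite{Tong} bound ensemble filters by exploiting that the update contracts the observed component. We use this fact too. Their observable energy criterion is not available here, because the rotation carries the unobserved component into the observed one. To our knowledge, \cite[Theorem~5]{Zhao} is the only earlier global bound stated for the present filter.

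The exponent in Theorem~\ref{thm:rate} corresponds to the seventh-root window length that Riedel~\cite{Riedel} obtained for kernel IF estimators. Liptser and Khasminskii~\cite{Liptser} and Chow and Khasminskii~\cite{Chow} showed that Kalman-type recursions designed for the purpose can track smooth signals at minimax rates. What we add is that the unmodified Gaussian filter, with its data-dependent gains, attains the rate for chirps. The local part of our proof follows the classical Gramian approach~\cite{Deyst,Song}. Theorem~\ref{thm:main} controls the event that the filter loses lock, which is needed for a statement in mean square.

\subsection{Outline of the paper}

Section~\ref{sec:model} defines the model and the filter. Section~\ref{sec:error} gives the time-uniform bound, compares it with~\cite{Zhao}, and then proves the tracking rate and its lower bound. Section~\ref{sec:conclusion} concludes. A lemma on linear Kalman filters is proved in the Appendix.

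\section{The chirp model and its Gaussian filter}
\label{sec:model}

We use the model of~\cite{Zhao} with $J\ge1$ equally damped harmonics, under the locally conditional discretisation analysed there. The state is $U=(X,\overline V)\in\R^{2J}\times\R^{d_v}$, where $\mathrm d\overline V=M\overline V\dd t+L\dd W$. The first component of $\overline V$ is denoted by $V=\HV\overline V=H_VU$. Its position in $U$ is $N\coloneqq2J+1$. The measurement matrix is $H=[H_X\;\;0]$ with $H_X=[0\;1\;\cdots\;0\;1]$.

Let $R(\theta)$ be the planar rotation by $\theta$, and let $\mathbf R(\theta)\coloneqq\blkdiag(R(\theta),\ldots,R(J\theta))$. With $t_0=0$, $\Delta_k\coloneqq t_k-t_{k-1}$, and $\rho_k\coloneqq\ee^{-\lambda\Delta_k}$, the transition mean and covariance are
\begin{equation}
\Phi_k(x,\overline v)=\Bigl(\rho_k\,\mathbf R\bigl(2\pi\Delta_k\,g(\HV\overline v)\bigr)\,x,\;\;\ee^{\Delta_kM}\overline v\Bigr),\qquad
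\Omega_k=\blkdiag\bigl(q(\Delta_k)I,\Lambda(\Delta_k)\bigr),
\end{equation}
where $q(\Delta)\coloneqq b^2\int_0^\Delta\ee^{-2\lambda t}\dd t$ and $\Lambda(\Delta)\coloneqq\int_0^\Delta\ee^{tM}LL^\T\ee^{tM^\T}\dd t$. For the Mat\'ern $3/2$ prior with scales $\ell$ and $\sigma$, we have
\begin{equation}
M=\begin{bmatrix}0&1\\-\gamma^2&-2\gamma\end{bmatrix},\quad
L=\begin{bmatrix}0\\2\sigma\gamma^{3/2}\end{bmatrix},\quad
\ee^{tM}=\ee^{-\gamma t}\begin{bmatrix}1+\gamma t&t\\-\gamma^2t&1-\gamma t\end{bmatrix},\quad\gamma\coloneqq\frac{\sqrt3}{\ell}.
\label{equ:matern}
\end{equation}

We represent the integration rule by a random vector $Z$ with zero mean and identity covariance. A standard normal $Z$ gives the exact integrals of~\cite[Algorithm~1]{Zhao}, and a finitely supported $Z$ gives a sigma-point filter. The symbols $\EZ$, $\VarZ$, and $\CovZ$ refer to $Z$ alone, whereas $\E$ and the $L^p$ norm $\|\cdot\|_p$ refer to the measurements. We write $|\cdot|$ for the Euclidean and spectral norms, and mark the two blocks of the state by the superscripts $X$ and $V$. The lower Cholesky factor of $P$ is $\sqrt P$, where a column is set to zero if its pivot vanishes.

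\begin{algorithm}[Gaussian filter]
\label{alg:filter}
Start from a deterministic $m_0$ and $P_0\succ0$. For $k=1,2,\ldots$, put $\widehat U=m_{k-1}+\sqrt{P_{k-1}}\,Z$ and compute
\begin{align*}
m_k^-&=\EZ[\Phi_k(\widehat U)], & P_k^-&=\CovZ[\Phi_k(\widehat U)]+\Omega_k,\\
S_k&=HP_k^-H^\T+\Xi, & K_k&=P_k^-H^\T/S_k,\\
m_k&=m_k^-+K_k(Y_k-Hm_k^-), & P_k&=P_k^--K_kS_kK_k^\T.
\end{align*}
\end{algorithm}

The normalised innovation is $z_k\coloneqq(Y_k-Hm_k^-)/\sqrt{S_k}$. If $b\ne0$, then all covariances are invertible under Assumption~\ref{ass:model} below, and the usual statistical linearisation~\cite{Sarkka} gives
\begin{equation}
P_k^-=F_kP_{k-1}F_k^\T+Q_k,\quad
F_k\coloneqq\CovZ[\Phi_k(\widehat U),\widehat U]\,P_{k-1}^{-1},\quad
Q_k\coloneqq\Omega_k+\CovZ[\Phi_k(\widehat U)-F_k\widehat U].
\label{equ:slr}
\end{equation}
The Gaussian smoother of~\cite{Zhao} is then $m_T^s=m_T$ and $m_k^s=m_k+P_kF_{k+1}^\T(P_{k+1}^-)^{-1}(m_{k+1}^s-m_{k+1}^-)$.

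\section{Error analysis}
\label{sec:error}

\subsection{Time-uniform upper bound}

The main result is Theorem~\ref{thm:main}. It uses three assumptions, all of which concern the design of the filter.

\begin{assumption}[Model]
\label{ass:model}
We have $\Delta_k\ge\Dmin>0$, $\Xi>0$, $\lambda\ge0$, and $(\lambda,b)\ne(0,0)$. The matrix $M$ is Hurwitz and $(M,L)$ is controllable.
\end{assumption}

All half-integer Mat\'ern priors satisfy the last condition. Choose $c_0\ge1$ such that $P_0^V\preceq\Pi\coloneqq c_0\Lambda(\infty)$. For the stationary initialisation of~\cite{Zhao}, we can take $c_0=1$. We have
\begin{equation}
\ee^{tM}\Pi\,\ee^{tM^\T}=\Pi-c_0\Lambda(t).
\label{equ:lyap}
\end{equation}
Hence $\varsigma(t)\coloneqq(\HV\ee^{tM}\Pi\,\ee^{tM^\T}\HV^\T)^{1/2}$ is non-increasing, and it decays exponentially because $M$ is Hurwitz. Let $\tau_k$ be the $N$-th diagonal entry of $\sqrt{P_k}$, and define
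\begin{equation*}
\smax\coloneqq\varsigma(0),\qquad
\Gamma\coloneqq\sum_{i=0}^\infty\varsigma(i\Dmin),\qquad
s\coloneqq\min\bigl\{\tau_0,\;(\HV\Lambda(\Dmin)\HV^\T)^{1/2}\bigr\}>0.
\end{equation*}
For~\eqref{equ:matern}, $\varsigma(t)\le\smax(1+\sqrt2\gamma t)\ee^{-\gamma t}$, so that $\Gamma\le\smax(1+1.4\,\ell/\Dmin)$.

\begin{assumption}[Bijection]
\label{ass:g}
The function $g$ is $C^2$ with $g'>0$, and there is a $\beta\ge1$ such that $|g''|\le\beta g'$ and $\min\{|g|,1\}\le\beta g'$ on $\R$.
\end{assumption}

Both bijections of~\cite{Zhao} qualify. The exponential has $\beta=1$. The softplus $g(v)=\log(1+\ee^v)$ satisfies $g'=1-\ee^{-g}$, so $\beta=2$ works. Increasing affine maps qualify as well. We always suppose that $f$ takes values in the range of $g$.

\begin{assumption}[Integration rule]
\label{ass:rule}
One of the following holds.
\begin{enumerate}
\item[(a)] $Z$ is standard normal.
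\item[(b)] $Z$ has finite support. It has $N$ nodes, each of weight at least $p_Z>0$, whose first $2J$ components vanish and whose $N$-th components $\zeta_1<\cdots<\zeta_N$ are at least $\delta_Z>0$ apart. Moreover, $2(\zeta_N-\zeta_1)\,\smax\,\Delta_k\sup g'\le1$ for all $k$.
\end{enumerate}
\end{assumption}

Gauss--Hermite product rules with an odd number, at least $N$, of points per axis have such nodes. When $J=1$, so do the unscented transform with positive weights and, if $d_v\ge2$, the cubature rule. The last inequality prevents aliasing between sigma points. For the three-point Gauss--Hermite rule and the softplus, its left-hand side is below $0.06$ at the parameter values reported in~\cite{Zhao}.

With $\beta_1\coloneqq\beta(1+1/\Dmin)$, we set
\begin{equation}
\kappa\coloneqq
\begin{cases}
8N\sqrt{1+\beta\smax}\;\bigl(6N\beta_1(\beta+1/s)\bigr)^{2J}&\text{in case (a)},\\[2pt]
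\sqrt{N/p_Z}\;\bigl(5\beta_1(\beta+1/(s\delta_Z))\bigr)^{2J}&\text{in case (b)}.
\end{cases}
\label{equ:kappa}
\end{equation}

The first lemma shows that the filter never becomes certain of $V$, even given $X$.

\begin{lemma}
\label{lem:block}
Under Assumption~\ref{ass:model}, we have $P_k^V\preceq(P_k^-)^V\preceq\Pi$ for $k\ge1$, and $s\le\tau_k\le\smax$ for $k\ge0$.
\end{lemma}
\begin{proof}
The second block of $\Phi_k$ is linear, so $(P_k^-)^V=\ee^{\Delta_kM}P_{k-1}^V\ee^{\Delta_kM^\T}+\Lambda(\Delta_k)$. The first claim follows by induction from~\eqref{equ:lyap} and $P_k\preceq P_k^-$.

The Cholesky pivot $\tau_k^2$ is the minimum of $aP_ka^\T$ over the row vectors $a$ whose second block is $\HV$. Thus $\tau_k\le\smax$. For $k\ge1$,
\[
P_k=(I-K_kH)P_k^-(I-K_kH)^\T+\Xi K_kK_k^\T\succeq(I-K_kH)\,\Omega_k\,(I-K_kH)^\T.
\]
The second block of $H$ is zero, so the second block of $a(I-K_kH)$ is still $\HV$. Therefore $aP_ka^\T\ge\HV\Lambda(\Delta_k)\HV^\T\ge s^2$.
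\end{proof}

\begin{lemma}[Chirp residual]
\label{lem:residual}
Under Assumptions~\ref{ass:model}--\ref{ass:rule}, for every measurement sequence and every $k\ge1$,
\[
|Hm_k^--\rho_kHm_{k-1}|\le\kappa\sqrt{S_k}.
\]
\end{lemma}
\begin{proof}
For $x\in\R^{2J}$, define $\psi_x(\theta)\coloneqq\rho_kH_X\mathbf R(\theta)x-Hm_k^-$. This is a trigonometric polynomial of degree at most $J$. Let $X$ and $V$ be the corresponding components of $\widehat U$, and put $\vartheta(v)\coloneqq2\pi\Delta_kg(v)$ and $\tau\coloneqq\tau_{k-1}$. Then
\begin{equation}
\EZ\bigl[\psi_X(\vartheta(V))^2\bigr]=\VarZ[H\Phi_k(\widehat U)]\le S_k,\qquad
\EZ[\psi_X(0)]=\psi_{m_{k-1}^X}(0)=\rho_kHm_{k-1}-Hm_k^-.
\label{equ:psi}
\end{equation}
We bound $\psi_x(0)$ by extrapolation from the angles that the filter integrates over.

Let $\langle\theta\rangle$ be the distance from $\theta$ to $2\pi\mathbb Z$. Suppose that $\theta_1,\ldots,\theta_N$ are distinct modulo $2\pi$, and that $\langle\theta_j\rangle\le r\langle\theta_j-\theta_i\rangle$ for all $i\ne j$. Trigonometric Lagrange interpolation gives
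\[
\psi_x(0)=\sum_{i=1}^N\psi_x(\theta_i)\prod_{j\ne i}\frac{\sin(\theta_j/2)}{\sin((\theta_j-\theta_i)/2)}.
\]
Since $\langle\theta\rangle/\pi\le|\sin(\theta/2)|\le\langle\theta\rangle/2$, the Cauchy--Schwarz inequality yields
\begin{equation}
\psi_x(0)^2\le N(\pi r/2)^{4J}\sum_{i=1}^N\psi_x(\theta_i)^2.
\label{equ:lagrange}
\end{equation}
Assumption~\ref{ass:g} implies that, for every $v$,
\begin{equation}
\langle\vartheta(v)\rangle\le\beta_1\vartheta'(v),\qquad
\ee^{-1}\le\frac{\vartheta'(v+u)}{\vartheta'(v)}\le\ee\quad\text{for }|u|\le1/\beta.
\label{equ:theta}
\end{equation}
For the first inequality, use $\langle\vartheta\rangle\le2\pi\Delta_k|g|$ where $|g|\le1$, and $\langle\vartheta\rangle\le\pi\le\pi\beta g'$ elsewhere. The second follows from $|(\log g')'|\le\beta$.

\emph{Case (b).} As $\sqrt{P_{k-1}}$ is lower triangular, the $N$ nodes give $X=m_{k-1}^X$ and $V=v_i\coloneqq H_Vm_{k-1}+\tau\zeta_i$. By Lemma~\ref{lem:block} and Assumption~\ref{ass:rule}, the angles $\theta_i\coloneqq\vartheta(v_i)$ lie in an interval of length $\pi$. Hence
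\[
\langle\theta_j-\theta_i\rangle=|\theta_j-\theta_i|\ge\ee^{-1}\vartheta'(v_j)\min\{s\delta_Z,1/\beta\},
\]
and~\eqref{equ:lagrange} holds with $r=\ee\beta_1(\beta+1/(s\delta_Z))$. For $x=m_{k-1}^X$, the sum in~\eqref{equ:lagrange} is at most $S_k/p_Z$ by~\eqref{equ:psi}. The claim follows from $\pi\ee/2<5$.

\emph{Case (a).} Given $X$, we have $V\sim\mathrm N(v,\tau^2)$ for some $v=v(X)$. Put $w\coloneqq\min\{\tau,1/\beta\}$ and $l_0\coloneqq w\,\vartheta'(v)/\ee$. By~\eqref{equ:theta}, the image of $[v,v+w]$ under $\vartheta$ contains $[\vartheta(v),\vartheta(v)+l_0]$. On this interval, the conditional density of $\vartheta(V)$ is at least
\[
\frac{1}{\sqrt{2\pi\ee}\;\tau\,\ee\,\vartheta'(v)}=\frac{w}{\sqrt{2\pi\ee}\;\ee^2\,\tau\,l_0}\ge\frac{1}{32(1+\beta\smax)\,l_0}.
\]
If $l_0>2\pi$, then whole periods fill at least half of the interval. With $l\coloneqq\min\{l_0,2\pi\}$, every non-negative continuous $2\pi$-periodic function $h$ therefore satisfies
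\begin{equation}
\EZ[h(\vartheta(V))\mid X]\ge\frac{1}{64(1+\beta\smax)}\cdot\frac1l\int_0^lh(\vartheta(v)+t)\dd t.
\label{equ:arc}
\end{equation}
For $t\in[0,1]$, take $\theta_i\coloneqq\vartheta(v)+(i-t)l/N$. Then $\langle\theta_j-\theta_i\rangle\ge l/N$ for $i\neq j$. Moreover, $\langle\theta_j\rangle\le(1+\ee\beta_1/w)\,l$. This follows from~\eqref{equ:theta} if $l=l_0$, and it is trivial if $l=2\pi$. Thus~\eqref{equ:lagrange} holds with $r=(1+\ee)N\beta_1(\beta+1/s)$. We integrate~\eqref{equ:lagrange} over $t$, which turns its sum into $(N/l)\int_0^l\psi_x(\vartheta(v)+t)^2\dd t$. Using~\eqref{equ:arc} and $\pi(1+\ee)/2<6$, we obtain
\[
\psi_X(0)^2\le\kappa^2\,\EZ\bigl[\psi_X(\vartheta(V))^2\mid X\bigr].
\]
Averaging over $X$ and applying Jensen's inequality and~\eqref{equ:psi} finishes the proof.
\end{proof}

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{ass:model}--\ref{ass:rule} hold, and let $Y_1,Y_2,\ldots$ be any random variables. Put $Y_0\coloneqq Hm_0$ and, for $p\ge1$,
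\[
\Smin\coloneqq\Xi+Jq(\Dmin),\qquad
\chi\coloneqq\frac{\ee^{-\lambda\Dmin}\,\Xi}{\Smin}<1,\qquad
B_p\coloneqq\frac{1}{1-\chi}\biggl(\kappa+\sup_{k\ge1}\frac{\|Y_k-\rho_kY_{k-1}\|_p}{\sqrt{\Smin}}\biggr).
\]
Let $\mu_k\coloneqq\HV\ee^{t_kM}m_0^V$ be the prior mean of $V(t_k)$. Then, for every $k\ge1$, we have $\|z_k\|_p\le B_p$ and
\begin{equation}
\|g^{-1}(f_k)-H_Vm_k\|_p\le|g^{-1}(f_k)-\mu_k|+\Gamma B_p.
\label{equ:main}
\end{equation}
\end{theorem}
\begin{proof}
We have $S_k\ge\Smin$, and the update step gives $Y_k-Hm_k=\Xi z_k/\sqrt{S_k}$. This identity also holds at $k=0$ with $z_0\coloneqq0$ and $S_0\coloneqq\Smin$. Split the innovation as
\[
Y_k-Hm_k^-=(Y_k-\rho_kY_{k-1})+\rho_k(Y_{k-1}-Hm_{k-1})+(\rho_kHm_{k-1}-Hm_k^-).
\]
Dividing by $\sqrt{S_k}$ and applying Lemma~\ref{lem:residual} gives the pathwise recursion
\[
|z_k|\le\chi\,|z_{k-1}|+\kappa+|Y_k-\rho_kY_{k-1}|/\sqrt{\Smin}.
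\]
Hence $\|z_k\|_p\le B_p$ by induction.

The second block of the mean obeys $m_k^V=\ee^{\Delta_kM}m_{k-1}^V+\sqrt{S_k}\,K_k^Vz_k$. By Lemma~\ref{lem:block},
\[
S_kK_k^V(K_k^V)^\T=(P_k^-)^V-P_k^V\preceq\Pi,
\]
so $|\HV\ee^{tM}\sqrt{S_k}\,K_k^V|\le\varsigma(t)$. Since $\varsigma$ is non-increasing,
\begin{equation}
|H_Vm_k-\mu_k|\le\sum_{j=1}^k\varsigma\bigl((k-j)\Dmin\bigr)\,|z_j|.
\label{equ:conv}
\end{equation}
Minkowski's inequality now gives~\eqref{equ:main}.
\end{proof}

For the unit-amplitude chirp of~\cite[Theorem~5]{Zhao}, we have $\|Y_k-\rho_kY_{k-1}\|_2\le2\max\{|Hm_0|,\sqrt{1+\Xi}\}$. Thus~\eqref{equ:mse} is bounded uniformly in $k$ whenever $g^{-1}(f)$ is bounded, and no continuity of $f$ is needed. The first term in~\eqref{equ:main} cannot be dropped from a bound that holds for all IFs: if $t_k=k\Delta$, then adding a multiple of $1/\Delta$ to $f$ leaves the measurements unchanged.

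The next corollary transfers the result to the frequency itself and to the smoother.

\begin{corollary}
\label{cor:main}
Let Assumptions~\ref{ass:model}--\ref{ass:rule} hold, and let the measurements follow~\eqref{equ:chirp} with $\alpha$ and $g^{-1}(f)$ bounded. Then $\sup_k\E|f_k-g(H_Vm_k)|^p<\infty$ for every $p\ge1$. If $b\ne0$, then for every $T\ge1$,
\[
\frac1T\sum_{k=1}^T\E|g^{-1}(f_k)-H_Vm_k^s|^2\le\frac2T\sum_{k=1}^T|g^{-1}(f_k)-\mu_k|^2+4\,\smax\,\Gamma B_2^2.
\]
\end{corollary}
\begin{proof}
Gaussian noise gives $B_p=O(\sqrt p)$. By Theorem~\ref{thm:main}, every exponential moment of $|H_Vm_k|$ is therefore bounded uniformly in $k$. The first claim follows from $|g(v)|\le|g(0)|+g'(0)\ee^{\beta|v|}$.

For the second claim, fix the data and consider the affine Gaussian model
\[
\widetilde U_0\sim\mathrm N(m_0,P_0),\quad
\widetilde U_k=m_k^-+F_k(\widetilde U_{k-1}-m_{k-1})+\omega_k,\quad
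\widetilde Y_k=H\widetilde U_k+\widetilde\xi_k,
\]
with independent $\omega_k\sim\mathrm N(0,Q_k)$ and $\widetilde\xi_k\sim\mathrm N(0,\Xi)$. By~\eqref{equ:slr}, its Kalman filter and smoother return $m_k$ and $m_k^s$ on these data.

The second block of $\widetilde U$ follows the prior dynamics of $\overline V$. The vector $\widetilde V\coloneqq(H_V\widetilde U_k)_{k=1}^T$ thus has mean $(\mu_k)$, and $|\Cov[\widetilde V_k,\widetilde V_j]|\le\smax\,\varsigma(|t_k-t_j|)$. Summing the rows gives $|\Cov[\widetilde V]|\le2\smax\Gamma$. The normalised innovations $\widetilde z$ of this model are standard normal, so $A\coloneqq\Cov[\widetilde V,\widetilde z]$ satisfies $AA^\T\preceq\Cov[\widetilde V]$. Gaussian conditioning gives $(H_Vm_k^s-\mu_k)_{k=1}^T=A\,(z_k)_{k=1}^T$. Hence $\sum_k|H_Vm_k^s-\mu_k|^2\le2\smax\Gamma\sum_kz_k^2$, and it remains to take expectations.
\end{proof}

Lemma~\ref{lem:residual} depends on integrating over several angles, and it is false for the EKF. To see this, take $J=1$, $g=\exp$, a fixed block diagonal $P_0$, and $m_0^X=(r,0)$ with $r\to\infty$. Choose $H_Vm_0$ so that the first rotation angle is $\arccos(1/r)$. Then $Hm_0=0$ and the linearised $S_1$ stays bounded, whereas $Hm_1^-$ is of order $r$.

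\subsection{Comparison with the earlier bound}

Besides bounded covariances, \cite[Assumption~2]{Zhao} requires an inequality of the form
\[
|g^{-1}(f_k)-\HV\ee^{\Delta_kM}x|^2\le z(\Delta_k)\,|g^{-1}(f_{k-1})-\HV x|^2+c\quad\text{for all }x\in\R^{d_v}.
\]
For the prior~\eqref{equ:matern}, this fails along $x=(0,x_2)$ with $x_2\to\infty$. The covariance assumption~\cite[Assumption~3]{Zhao} fails too, so Theorem~\ref{thm:main} could not have been obtained by verifying it.

\begin{proposition}
\label{prop:unbounded}
Let Assumptions~\ref{ass:model} and~\ref{ass:rule}(a) hold with $J=1$, and let $g$ be the exponential or the softplus. For the measurements~\eqref{equ:chirp}, we have $\mathbb P(\tr P_2^->c)>0$ for every $c$.
\end{proposition}
\begin{proof}
The matrices $K_1$ and $P_1$ are deterministic, $HK_1>0$, and $m_1$ is affine in $Y_1$. Let $Y_1\to\pm\infty$, with the sign chosen so that $H_Vm_1$ stays bounded below. Consider the proof of Lemma~\ref{lem:residual} at $k=2$, on the event $Z_1^2+Z_2^2\le1$. On this event $|X|\to\infty$ uniformly, and $v$ is bounded below. As $g'$ is increasing, $l$ is bounded away from zero. Apply~\eqref{equ:arc} to $h(\theta)=|\rho_2R(\theta)X-(m_2^-)^X|^2$. The average of $h$ over an arc of length $l$ is at least $\rho_2^2|X|^2\bigl(1-4l^{-2}\sin^2(l/2)\bigr)$. Therefore $\tr P_2^-\to\infty$. Both tails of $Y_1$ have positive probability.
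\end{proof}

Assumption~\ref{ass:g} is needed only for uniformity in time. The following result, inserted into~\eqref{equ:conv}, gives an exponentially growing bound on~\eqref{equ:mse} for every bijection, without either assumption of~\cite{Zhao}.

\begin{proposition}
\label{prop:anyg}
Let Assumptions~\ref{ass:model} and~\ref{ass:rule}(a) hold, and let $g$ be measurable. With $\varrho\coloneqq\smax^2/s^2$,
\[
z_k^2\le\varrho^k\bigl(1+(m_0^X)^\T(P_0^X)^{-1}m_0^X\bigr)+\Xi^{-1}\sum_{j=1}^k\varrho^{k-j}Y_j^2.
\]
\end{proposition}
\begin{proof}
By induction, $\Phi_k(\widehat U)$ has a density, so all covariances are invertible. For a random vector $X$ with mean $m$ and covariance $P$, put $\mathcal M(X)\coloneqq1+m^\T P^{-1}m$. Then $1/\mathcal M(X)=\min_a\EZ(1-a^\T X)^2$. Let $\mathcal M_k$ and $\mathcal M_k^-$ be the values of $\mathcal M$ for the $X$ blocks of the filtered and predicted moments.

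Let $X$ and $V$ be the components of $\widehat U$, and put $u\coloneqq\CovZ[X,V]/\sqrt{\VarZ[V]}$. By Lemma~\ref{lem:block}, $r\coloneqq1-u^\T P^{-1}u=\tau_{k-1}^2/\VarZ[V]\ge1/\varrho$. The covariance of $X$ given $V$ is $P-uu^\T\succeq rP$, so
\[
\EZ[\mathcal M(X\mid V)]\le1+\frac{m^\T P^{-1}m+u^\T P^{-1}u}{r}=\frac{\mathcal M_{k-1}}{r}\le\varrho\,\mathcal M_{k-1}.
\]
Given $V$, the prediction is a linear map of $X$ plus independent centred noise. The variational formula and Jensen's inequality thus give $1/\mathcal M_k^-\ge\EZ[1/\mathcal M(X\mid V)]\ge1/(\varrho\mathcal M_{k-1})$. Completing the square in the Gaussian update, and evaluating at $x=0$, gives $\mathcal M_k+z_k^2=\mathcal M_k^-+Y_k^2/\Xi$. Iterating these two relations proves the claim.
\end{proof}

\subsection{Tracking rate}
\label{sec:rate}

The constant in Theorem~\ref{thm:main} is large. The theorem excludes divergence, but does not by itself show that the filter is accurate. We now prove accuracy for chirps that vary slowly relative to the sampling. We take $J=1$, $t_k=k$, and the prior~\eqref{equ:matern}.

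We fix $\Xi$, $\sigma$, $g$, and $Z$ so that Assumptions~\ref{ass:g} and~\ref{ass:rule} hold with $\smax=\sigma$. We also fix non-degenerate compact intervals $I_\alpha\subset(0,\infty)$ and $I_f\subset(0,1/2)\cap g(\R)$. From here on, all constants, including those in $O(\cdot)$, depend only on these objects. The positive constants $c$ and $C$ may change from line to line.

\begin{assumption}[Slow modulation and tuning]
\label{ass:slow}
Let $n$ be a positive integer and $\epsilon\coloneqq n^{-7/4}$. The measurements follow~\eqref{equ:chirp}, where $\alpha\in C^1$ takes values in $I_\alpha$, $f\in C^2$ takes values in $I_f$, and
\begin{equation}
|\alpha'|\le\epsilon,\qquad|f'|\le\epsilon,\qquad|f''|\le\epsilon^2.
\label{equ:class}
\end{equation}
The filter uses $\ell=\sqrt3\,n^2$, $b=1/n$, $0\le\lambda\le n^{-3/2}$, and $P_0=n^{-1}\Theta^{-2}$, where $\Theta\coloneqq\diag(1,1,n,n^2)$.
\end{assumption}

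The integer $n$ is the effective memory of the filter. Write $v_\star\coloneqq g^{-1}(f)$. The true state and the scaled error are
\[
u_k\coloneqq\bigl(\alpha(k)\cos\phi(k),\;\alpha(k)\sin\phi(k),\;v_\star(k),\;v_\star'(k)\bigr),\qquad e_k\coloneqq\Theta(m_k-u_k).
\]

For the analysis, we pass to the \emph{scaled coordinates} $\Theta u$ and keep the same symbols. Algorithm~\ref{alg:filter} commutes with this change, because $\Theta$ is diagonal and positive. The matrix $H$ is unchanged, $P_0=I/n$, and $e_k=m_k-u_k$. Since $\gamma=n^{-2}$, the transition becomes
\begin{equation}
\Phi(x,\overline v)=\bigl(\ee^{-\lambda}R(2\pi g(\overline v_1/n))\,x,\;A_n\overline v\bigr),\qquad
A_n=\begin{bmatrix}1&1/n\\0&1\end{bmatrix}+O(n^{-2}).
\label{equ:scaled}
\end{equation}
For large $n$, we have
\begin{align}
cn^{-2}\diag(1,1,0,1)\preceq\Omega&\preceq Cn^{-2}I,\label{equ:omega}\\
|u_k-\Phi(u_{k-1})|&\le Cn^{-3/2},\label{equ:mismatch}\\
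|\nabla^2\Phi(u_k+e)|&\le Cn^{-1}\ee^{C|e|}\quad\text{for all }e\in\R^4.\label{equ:hessian}
\end{align}
For~\eqref{equ:omega}, note that $n^2q(1)\to1$, and that before scaling $n^6\Lambda(1)\to4\sigma^2\left[\begin{smallmatrix}1/3&1/2\\1/2&1\end{smallmatrix}\right]\succ0$. The first block in~\eqref{equ:mismatch} is $O(\epsilon+\lambda)$. For the second block, $(v_\star,v_\star')$ solves the linear equation with matrix $M$ and forcing $v_\star''+2\gamma v_\star'+\gamma^2v_\star=O(n^{-7/2})$, and scaling costs at most a factor $n^2$. For~\eqref{equ:hessian}, every non-zero second derivative involves $\overline v_1$, which contributes a factor $1/n$. Also, $g'$ and $g''$ grow at most exponentially by Assumption~\ref{ass:g}.

\begin{lemma}
\label{lem:linear}
There are $\delta_1,c_1,C_1>0$ such that the following holds under Assumption~\ref{ass:slow} for all large $n$, in the scaled coordinates. Let $F_k$ and $Q_k$ be any matrices with
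\begin{equation}
|F_k-\nabla\Phi(u_{k-1})|\le\delta_1/n,\qquad\Omega\preceq Q_k\preceq\Omega+n^{-2}I.
\label{equ:tube}
\end{equation}
Let $P_k$ and $K_k$ be the Kalman covariances and gains of $(F_k,Q_k,H,\Xi)$ with $P_0=I/n$. Put $\Psi_{j,j}\coloneqq I$ and $\Psi_{k,j}\coloneqq(I-K_kH)F_k\Psi_{k-1,j}$ for $k>j$. Then
\[
\frac{1}{C_1n}I\preceq P_k\preceq\frac{C_1}{n}I,\qquad|K_k|\le\frac{C_1}{n},\qquad|\Psi_{k,j}|\le C_1\Bigl(1-\frac{c_1}{n}\Bigr)^{k-j},
\]
and $|\Psi_{k,j}^{-1}|\le C_1$ whenever $k-j\le n$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

We state the theorem in the original coordinates.

\begin{theorem}
\label{thm:rate}
There are $\delta,c,C,n_0>0$ with the following property. If Assumption~\ref{ass:slow} holds with $n\ge n_0$, and $|e_0|\le\delta$, then
\begin{equation}
\E\bigl[|g^{-1}(f_k)-H_Vm_k|^2\bigr]\le C\bigl(n^{-2}|e_0|^2\,\ee^{-ck/n}+n^{-3}\bigr)\qquad\text{for all }k\le\ee^{cn}.
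\label{equ:rate}
\end{equation}
If $g'$ is bounded, as it is for the softplus, then the same bound holds for $\E[|f_k-g(H_Vm_k)|^2]$.
\end{theorem}
\begin{proof}
We use the scaled coordinates until the last step. Let $\delta\le\delta_2\le1$ be small constants chosen below, and let $k_*\coloneqq\inf\{k:|e_k|>\delta_2\}$.

\emph{Step 1: linearisation.} We show by induction that the matrices in~\eqref{equ:slr} satisfy~\eqref{equ:tube} for $k\le k_*$. If they do so before step $k$, then Lemma~\ref{lem:linear} bounds $P_{k-1}$ on both sides. By~\eqref{equ:hessian}, the Taylor remainder
\[
\mathcal R\coloneqq\Phi(\widehat U)-\Phi(m_{k-1})-\nabla\Phi(m_{k-1})\sqrt{P_{k-1}}\,Z
\]
satisfies $\EZ|\mathcal R|^2\le Cn^{-4}$. Consequently, $m_k^-=\Phi(m_{k-1})+O(n^{-2})$ and $0\preceq Q_k-\Omega\preceq\EZ[\mathcal R\mathcal R^\T]\preceq Cn^{-4}I$. Moreover,
\[
F_k=\nabla\Phi(m_{k-1})+\EZ[\mathcal RZ^\T]\bigl(\sqrt{P_{k-1}}\bigr)^{-1}=\nabla\Phi(u_{k-1})+O\bigl(|e_{k-1}|/n+n^{-3/2}\bigr).
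\]
This gives~\eqref{equ:tube} for small $\delta_2$ and large $n$. Combining these estimates with~\eqref{equ:mismatch}, \eqref{equ:hessian}, and $Y_k=Hu_k+\xi_k$, we obtain for $k\le k_*$ that
\begin{equation}
e_k=\Psi_{k,k-1}e_{k-1}+K_k\xi_k+r_k,\qquad|r_k|\le C\bigl(\delta_2|e_{k-1}|/n+n^{-3/2}\bigr).
\label{equ:recursion}
\end{equation}
For $k>k_*$, we redefine $F_k\coloneqq\nabla\Phi(u_{k-1})$ and $Q_k\coloneqq\Omega$, and continue the Kalman recursion with these matrices. Lemma~\ref{lem:linear} then applies at all times. The matrices $F_k$, $Q_k$, and $K_k$ are functions of $\xi_1,\ldots,\xi_{k-1}$.

\emph{Step 2: the noise term.} Let $\eta_k\coloneqq\sum_{i=1}^k\Psi_{k,i}K_i\xi_i$. Group the indices into blocks $j<i\le\min\{j+n,k\}$, where $j$ is a multiple of $n$. One block contributes
\[
\Psi_{k,j}\sum_i\Psi_{i,j}^{-1}K_i\,\xi_i.
\]
The sum is a martingale transform of at most $n$ independent Gaussian variables, with predictable coefficients of norm at most $C_1^2/n$. By successive conditioning, each of its components has a moment generating function bounded by $\ee^{Ct^2/n}$. The factor $\Psi_{k,j}$ has the deterministic bound of Lemma~\ref{lem:linear}, whose sum over the blocks is $O(1)$. Therefore $\|\eta_k\|_p\le C\sqrt{p/n}$ for all $k$ and $p\ge2$.

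\emph{Step 3: the exit time.} Put $h_k\coloneqq C_1(1-c_1/n)^k|e_0|+Cn^{-1/2}+|\eta_k|$. If $\delta_2$ is small, then iterating~\eqref{equ:recursion} gives
\[
|e_k|\le h_k+\frac{c_1}{2n}\sum_{j=0}^{k-1}\Bigl(1-\frac{c_1}{n}\Bigr)^{k-1-j}|e_j|\qquad\text{for }k\le k_*.
\]
By the discrete Gr\"onwall inequality, for $k\le k_*$,
\[
|e_k|\le E_k\coloneqq h_k+\frac{c_1}{2n}\sum_{j=0}^{k-1}\Bigl(1-\frac{c_1}{2n}\Bigr)^{k-1-j}h_j.
\]
The variables $E_k$ are defined for all $k$, and Step 2 gives
\begin{equation}
\|E_k\|_p\le C\bigl(|e_0|\,\ee^{-c_1k/(2n)}+\sqrt{p/n}\bigr).
\label{equ:Ek}
\end{equation}
Choose $\delta$ and $c_2>0$ so small that the right-hand side is at most $\delta_2/\ee$ for $p=c_2n$. Markov's inequality gives $\mathbb P(E_j>\delta_2)\le\ee^{-c_2n}$ for every $j$. Hence $\mathbb P(k_*\le k)\le k\,\ee^{-c_2n}$.

\emph{Step 4: loss of lock.} We return to the original coordinates and apply Theorem~\ref{thm:main}. For large $n$, we have $P_0^V\preceq\Lambda(\infty)=\sigma^2\diag(1,n^{-4})$, so $c_0=1$ and $\smax=\sigma$. Furthermore,
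\[
s\ge cn^{-3},\qquad\kappa\le Cn^6,\qquad\Gamma\le Cn^2,\qquad1-\chi\ge cn^{-2},\qquad|\mu_k|\le Cn^2.
\]
Thus $\|g^{-1}(f_k)-H_Vm_k\|_4\le Cn^{10}$ for all $k$. On the event $k<k_*$, the error is at most $E_k/n$. The Cauchy--Schwarz inequality on the complement gives
\[
\E\bigl[|g^{-1}(f_k)-H_Vm_k|^2\bigr]\le n^{-2}\|E_k\|_2^2+Cn^{20}\bigl(k\,\ee^{-c_2n}\bigr)^{1/2}.
\]
For $k\le\ee^{c_2n/2}$, the last term is $O(n^{-3})$, and~\eqref{equ:rate} follows from~\eqref{equ:Ek}. The final claim holds because $g$ is then Lipschitz.
\end{proof}

After a transient of $O(n\log n)$ steps, the bound is of order $n^{-3}=\epsilon^{12/7}$. The noise variance $\Xi$ is arbitrary and does not shrink with $n$. Unlike Theorem~\ref{thm:main}, this result is local. The initial phasor, frequency, and chirp rate must be correct up to small multiples of $1$, $n^{-1}$, and $n^{-2}$, respectively.

\subsection{Minimax lower bound}

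The standard two-point method~\cite{Tsybakov} shows that this rate cannot be improved, even if the initial state is known exactly.

\begin{proposition}
\label{prop:lower}
There is a $c>0$ such that, for all $k\ge n$ and every estimator $\widehat f_k$ based on $Y_1,\ldots,Y_k$ and $u_0$, some chirp allowed by Assumption~\ref{ass:slow} has $\E[|f_k-\widehat f_k|^2]\ge cn^{-3}$.
\end{proposition}
\begin{proof}
Fix a constant amplitude and an initial phase. Let $\varphi\colon\R\to[0,1]$ be smooth and supported in $[-1,1]$, with $\varphi(0)=1$. Let $f^{(0)}$ be the midpoint of $I_f$, and let $f^{(1)}(t)\coloneqq f^{(0)}+an^{-3/2}\varphi((t-k)/n)$. For a small constant $a>0$, both IFs take values in $I_f$ and satisfy~\eqref{equ:class}. They have the same $u_0$.

The two phases agree until time $k-n$, and differ by at most $2\pi an^{-1/2}$ until time $k$. The Kullback--Leibler divergence between the two laws of $Y_{1:k}$ is therefore at most $Ca^2$. For small $a$, Pinsker's inequality bounds their total variation distance by $1/2$. The two values of $f_k$ differ by $an^{-3/2}$, so one of the two mean squared errors is at least $a^2n^{-3}/8$.
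\end{proof}

\section{Conclusions}
\label{sec:conclusion}

We have replaced the conditional, exponentially growing error bound of~\cite{Zhao} by a time-uniform bound whose assumptions involve only the design of the filter. The proof controls the normalised innovations, and so avoids the covariance of the oscillator, which admits no almost sure bound. For slowly modulated chirps, the same filter tracks the IF at the minimax rate for an exponentially long time. We have not proved that the filter acquires lock from an arbitrary initial state. Time-uniform bounds for the EKF, and for an exponential or softplus bijection with a carrier offset, also remain open.

\appendix[Proof of Lemma~\ref{lem:linear}]

\emph{Gramians.} Let $F_{k,j}\coloneqq F_k\cdots F_{j+1}$ and $O_k\coloneqq\blkdiag(R(\phi(k)),I_2)$, and take $\delta_1\le1$. Fix $j\ge0$. Let $G$ be the $4\times4$ matrix whose only non-zero entries are $G_{34}=1$ and $G_{23}=a\coloneqq2\pi\alpha(j)g'(v_\star(j))$. The number $a$ lies in a fixed compact subset of $(0,\infty)$. Differentiating~\eqref{equ:scaled}, and using~\eqref{equ:class} and~\eqref{equ:tube}, gives
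\[
O_k^\T F_kO_{k-1}=I+G/n+O(\delta_1/n+n^{-3/2})\qquad\text{for }j<k\le j+n.
\]
Multiplying at most $n$ such factors yields
\begin{equation}
O_k^\T F_{k,i}O_i=\ee^{(k-i)G/n}+O(\delta_1+n^{-1/2})\qquad\text{for }j\le i\le k\le j+n.
\label{equ:frozen}
\end{equation}
Each $F_k$ is within $C/n$ of an orthogonal matrix, so these products and their inverses are bounded.

For a unit vector $y$, define $\pi_y(t)\coloneqq y_2+ay_3t+ay_4t^2/2$. Then
\[
HO_{j+i}\,\ee^{iG/n}y=y_1\sin\phi(j+i)+\pi_y(i/n)\cos\phi(j+i).
\]
Its square is $(y_1^2+\pi_y(i/n)^2)/2$ plus polynomial multiples of $\cos2\phi$ and $\sin2\phi$. Cut $i=1,\ldots,n$ into blocks of length $\lfloor\sqrt n\rfloor$, the last of which may be shorter. On a block, the polynomials vary by $O(n^{-1/2})$. The phase $2\phi$ is affine up to $O(n\epsilon)=O(n^{-3/4})$, with a slope in $4\pi I_f$, which is bounded away from $2\pi\mathbb Z$. By the geometric sum formula, the oscillating terms contribute $O(1)$ per block. Hence
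\[
\frac1n\sum_{i=1}^n(HF_{j+i,j}O_jy)^2=\frac12\int_0^1\bigl(y_1^2+\pi_y(t)^2\bigr)\dd t+O(\delta_1+n^{-1/2}).
\]
Next, $E\coloneqq\diag(1,1,0,1)$ commutes with every $O_k$, so~\eqref{equ:frozen} also gives
\[
\frac1n\sum_{i=1}^n|EF_{j+n,j+i}^\T O_{j+n}y|^2=\int_0^1\Bigl(y_1^2+y_2^2+\bigl(y_4+y_3t+ay_2t^2/2\bigr)^2\Bigr)\dd t+O(\delta_1+n^{-1/2}).
\]
Both integrals are positive definite quadratic forms in $y$, uniformly in $a$. For small $\delta_1$ and large $n$, using~\eqref{equ:omega}, we conclude that
\begin{equation}
\sum_{i=1}^nF_{j+i,j}^\T H^\T HF_{j+i,j}\succeq cnI,\qquad
\sum_{i=1}^nF_{j+n,j+i}Q_{j+i}F_{j+n,j+i}^\T\succeq\frac cnI.
\label{equ:gramians}
\end{equation}

\emph{Upper bound.} Consider the model $\widetilde U_k=F_k\widetilde U_{k-1}+\omega_k$, $\widetilde Y_k=H\widetilde U_k+\widetilde\xi_k$, with independent $\widetilde U_0\sim\mathrm N(0,I/n)$, $\omega_k\sim\mathrm N(0,Q_k)$, and $\widetilde\xi_k\sim\mathrm N(0,\Xi)$. The matrix $P_k$ is the smallest error covariance for estimating $\widetilde U_k$ from $\widetilde Y_{1:k}$. For $k\le n$, we have $cI/n\preceq\Cov[\widetilde U_k]\preceq CI/n$, and thus $P_k\preceq CI/n$.

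For $k=j+n$, write $\widetilde U_{j+i}=F_{j+i,j}\widetilde U_j+W_i$. By~\eqref{equ:omega} and~\eqref{equ:tube}, $\E|W_i|^2\le C/n$ for $i\le n$. By~\eqref{equ:gramians}, the least squares estimate of $\widetilde U_j$ from $\widetilde Y_{j+1:j+n}$ has root mean squared error at most
\[
\frac Cn\biggl\|\sum_{i=1}^nF_{j+i,j}^\T H^\T\bigl(HW_i+\widetilde\xi_{j+i}\bigr)\biggr\|_2\le\frac Cn\bigl(n\cdot n^{-1/2}+n^{1/2}\bigr).
\]
Propagating this estimate by $F_{j+n,j}$ shows that $P_k\preceq CI/n$. It follows that $|K_k|=|P_kH^\T|/\Xi\le C/n$. Each $(I-K_kH)F_k$ is then within $C/n$ of an orthogonal matrix, so $\Psi_{k,j}$ and its inverse are bounded for $k-j\le n$.

\emph{Lower bound and decay.} Let $W$ and $h$ be jointly Gaussian centred vectors with $\E|h|^2\le C$, and let $\widetilde\xi\sim\mathrm N(0,\Xi I)$ be independent of them. Then
\begin{equation}
\Cov[W\mid h+\widetilde\xi]\succeq(1+C/\Xi)^{-1}\Cov[W].
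\label{equ:info}
\end{equation}
Indeed, write $W=A\zeta$ and $h=D\zeta$ with $\zeta$ standard normal. The left-hand side is $A(I+D^\T D/\Xi)^{-1}A^\T$, and $|D|^2\le C$.

For $k\le n$, applying~\eqref{equ:info} to $W=\widetilde U_k$ and $h=(H\widetilde U_i)_{i=1}^k$ gives $P_k\succeq cI/n$. For any $j\ge0$, the matrix $P_{j+n}-\Psi_{j+n,j}P_j\Psi_{j+n,j}^\T$ is the covariance of the part of the Kalman error caused by the noises after time $j$. This part equals $W_n$ minus a linear function of $(HW_i+\widetilde\xi_{j+i})_{i=1}^n$. Since $\Cov[W_n]$ is the second sum in~\eqref{equ:gramians}, inequality~\eqref{equ:info} gives
\[
P_{j+n}-\Psi_{j+n,j}P_j\Psi_{j+n,j}^\T\succeq\frac cnI\succeq c'P_{j+n}
\]
for some $c'\in(0,1)$. This proves the lower bound on $P_k$ for $k\ge n$. It also shows that $|P_{j+n}^{-1/2}\Psi_{j+n,j}P_j^{1/2}|^2\le1-c'$. Multiplying over consecutive windows, and using the two-sided bounds on $P_k$, gives $|\Psi_{k,j}|\le C(1-c')^{\lfloor(k-j)/n\rfloor/2}$. This is at most $C_1(1-c_1/n)^{k-j}$ for suitable $c_1$ and $C_1$.\hfill$\square$

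\end{document}
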